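# Minimax Limits of Black-Box Cross-Fitting on a Single Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning estimators of treatment effects need training data. In a network study, these data come from the network on which the effect is estimated. We determine what this costs for the expected average treatment effect (EATE). In our model, outcomes receive spillovers from neighbors through known features, each treatment depends on the unit's own covariates, and the oracle estimator has variance $O(1/N)$. The outcome learner is a black box that can be refitted on arbitrary subsets of the $N$ units, and only its learning curve is known. For every network, we find the minimax risk up to universal constants, in the worst case over features. A weighted cross-fitting estimator attains it.

Suppose the outcome error from $m$ units is of order $m^{-\kappa}$, with $0<\kappa\le 1/2$, and the propensity error is $\delta$. On Erdős–Rényi networks of mean degree $\log N\le d\le\sqrt N/8$, the risk is then of order
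$$N^{-1/2}+N^{-\kappa}\delta+N^{-\kappa}\min\big\{\sqrt{d/N},\ \delta\,(d/\log d)^{\kappa}\big\}.$$
The last term can rule out the parametric rate even when the usual product condition holds. For these networks, we also determine, up to a factor $\log d$, the risk with $K\ge2\lceil\log N\rceil$ adaptively chosen fits.

## 1 Introduction

Double machine learning fits a nuisance function on one part of the data and evaluates it on another (Chernozhukov et al., 2018). For independent units, two folds suffice, and nothing about the learner has to be known except its accuracy. Spillover effects complicate this. In a vaccination study, one person's record contains information on the vaccinations of that person's contacts. A training set therefore carries information on many units outside of it.

Emmenegger, Spohn, Elmer and Bühlmann (2022) address this problem for the EATE of Sävje et al. (2021), which averages the effect of each unit's own treatment on its outcome. They use augmented inverse probability weighting (AIPW) with a fixed number of random folds. From each training set, they delete the neighbors of the evaluation fold in the dependency graph.

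Let $\epsilon$ and $\delta$ be the outcome and propensity errors, and let $d_{\max}$ be the maximal degree of the dependency graph. Among their conditions for a Gaussian limit are
$$\epsilon\delta=o(N^{-1/2}),\qquad d_{\max}\epsilon^2=o(1),\qquad d_{\max}=o(N^{1/4}).\tag{1}$$
Here, the errors refer to the training sets that survive the deletion. With $K$ equal folds, a unit with $D$ dependency neighbors survives with probability at most $(1-1/K)^D$. If every unit has $D\ge 2K\log N$, all training sets are empty with probability tending to one.

We ask how much could be gained by other folds, more folds, or a different way of using the learner. To this end, we tie the accuracy of a fit to the size of its training set and optimize over all procedures that call the learner on subsets of the data.

### 1.1 Our Contribution and Comparison to Literature

Several authors give sufficient conditions for machine learning on one network. Viviano (2019) forms folds by graph coloring. Cao and Leung (2025) observe nearly empty training sets in simulations and describe the general adaptation of cross-fitting to dependent data as open. They avoid splitting by assuming a stable learner. Balkus et al. (2026) study the empirical process term for folds that ignore dependence, and Gradina (2026) optimizes folds for specific nuisance estimators.

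Closest to our upper bounds are Yu et al. (2026). For randomized experiments, they let the number $K$ of folds grow like the degree and require $K\log K$ times the mean squared prediction error to vanish.

Closest to our lower bounds is the structure-agnostic theory of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). It gives the rate $N^{-1/2}+\epsilon\delta$ for independent units and a fit supplied from a separate sample. Kandiros et al. (2026) develop minimax theory for network experiments without a nuisance learner. We know of no earlier lower bound that covers all ways of training a learner on the observed network.

All our results concern the model and black-box access of Sections 2.1 and 2.2.

First, we give the minimax risk for every network and learning curve (Theorem 2.2).

Second, we give an explicit estimator for every network with $d_{\max}+1\le N/4$ (Theorem 2.4). Given enough fits, it replaces $d_{\max}$ in the second condition of (1) by the degree of the network itself, which can be as small as $\sqrt{d_{\max}}$.

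Third, for polynomial learning curves on Erdős–Rényi networks, we show exactly when this remaining dependence on the degree is unavoidable. We also determine, up to logarithms, how many fits are needed (Theorem 3.1).

Fourth, the Erdős–Rényi rate for unlimited fits is unchanged if outcomes are bounded, the learner is also accurate in sample, and the entire fitted functions are available (Theorem F.1).

*Outline of the Paper.* Section 2 introduces the framework and treats general networks. Section 3 treats Erdős–Rényi networks. The proofs are in the appendix.

## 2 Framework and our Weighted Cross-Fitting Estimator

### 2.1 Model Formulation

Let $G$ be a known undirected network on $[N]=\{1,\dots,N\}$. Let $B_i$ consist of $i$ and its neighbors, and put $B(T)=\bigcup_{j\in T}B_j$.

The pairs $(C_i,W_i)$ of covariates and binary treatments are independent across units, and
$$\begin{aligned}\mathbb P(W_i=1\mid C_i)&=h(C_i),\\ X_i&=f\big(i,(C_j,W_j)_{j\in B_i\setminus\{i\}}\big),\\ Y_i&=g_{W_i}(D_i)+\nu_i,\qquad D_i=(C_i,X_i).\end{aligned}\tag{2}$$
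The feature map $f$ is known. The noise $\nu_i$ is a function of $(W_i,D_i,V_i)$, where the $V_i$ are independent of each other and of $(C,W)$. We observe $S_i=(W_i,D_i,Y_i)$ for all $i$.

This is the model of Emmenegger et al. without spillovers on the treatment, as in their simulations. For spillovers of longer range, let $G$ join all units that exchange them.

### 2.2 Treatment Effect and Minimax Risk

With $\tau_i=g_1(D_i)-g_0(D_i)$, the EATE is $\theta=N^{-1}\sum_i\mathbb E\tau_i$.

**Assumption 1.** We have $1/4\le h\le3/4$. For all $i$ and $w$, we have $\mathbb E g_w(D_i)^2\le1$, $\mathbb E[\nu_i\mid C,W]=0$ and $\mathbb E[\nu_i^2\mid C,W]\le1$. Moreover, $\operatorname{Var}(N^{-1/2}\sum_i\tau_i)\le1$.

The last condition corresponds to the bounded asymptotic variance assumed by Emmenegger et al. It ensures that the oracle estimator $\theta^{\mathrm{or}}$, which is AIPW with the true nuisance functions, has error $O(N^{-1/2})$.

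Fix $\delta\in[0,1]$ and a positive nonincreasing learning curve $\epsilon(\cdot)$ with $\epsilon(0)=1$. Write $\epsilon_T=\epsilon(|T|)$.

**Assumption 2.** For each $T\subseteq[N]$, the learner maps $(S_j)_{j\in T}$ to functions $\hat g_0^T,\hat g_1^T$, with $\hat g_w^\emptyset=0$. For all $i,w,T$, and for a copy $D_i'$ of $D_i$ that is independent of the data,
$$\mathbb E\big(\hat g_w^T(D_i')-g_w(D_i')\big)^2\le\epsilon_T^2.\tag{3}$$
The propensity predictions $\hat h_i\in[1/4,3/4]$ are functions of $(C,W)$ with $\mathbb E(\hat h_i-h(C_i))^2\le\delta^2$.

We take the $\hat h_i$ as given because learning $h$ involves only the independent pairs $(C_i,W_i)$.

An *instance* consists of a law, a learner and propensity predictions that satisfy both assumptions. A *procedure with $K$ fits* knows $G,f,\epsilon,\delta$ and sees the data and the $\hat h_i$. It chooses sets $T_1,\dots,T_K$ in turn, possibly at random and depending on everything seen so far. After each choice, it receives $\hat g_w^{T_k}(D_i)$ for all $i$ and $w$. The minimax risk is
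$$R_K(G)=\sup_f\ \inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb E|\hat\theta-\theta|.$$
We write $R_\infty(G)$ if the number of fits is unlimited.

### 2.3 Dependency Graph and Visible Sets

The dependency graph joins distinct units $i,j$ if $B_i\cap B_j\neq\emptyset$. Thus $d_{\max}+1=\max_i|B(B_i)|$. Let $\Delta=\max_i|B_i|$, and let $\operatorname{cl}(G)$ be the size of a largest clique of $G$.

**Definition 2.1.** A set $T$ is *separated* from $i$ if $B_i\cap B(T)=\emptyset$. The collection of these sets is $\mathcal T_i$. The sets *visible* to a pair $(i,T)$ are
$$\mathcal A_{iT}=\{A:\ i\in A\subseteq B_i\cup B(T)\}.$$
With $\mu$ ranging over probability distributions on subsets of $[N]$, define
$$\mathcal E(G)=\max_\mu\ \frac1N\sum_{i=1}^N\ \min_{T\in\mathcal T_i}\ \epsilon_T\Big(\delta+\sqrt{\mu(\mathcal A_{iT})}\Big).\tag{4}$$

To see why visible sets matter, put $\sigma_j=2W_j-1$ and $\sigma_A=\prod_{j\in A}\sigma_j$. If $A$ is visible, the prediction error at unit $i$ may contain a term $\gamma\sigma_{A\setminus\{i\}}$ with an unknown coefficient $\gamma$. A treatment effect adds $t\sigma_i$ to the residual, and
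$$\gamma\sigma_{A\setminus\{i\}}+t\sigma_i=(\gamma+t\sigma_A)\,\sigma_{A\setminus\{i\}}.$$
One change of $\gamma$ thus imitates an effect for all pairs $(i,T)$ that see $A$. Parities play a similar role in hat guessing games (Butler et al., 2008).

### 2.4 Estimation Procedure and Risk Bounds

Let $\hat H_i=W_i/\hat h_i-(1-W_i)/(1-\hat h_i)$. The AIPW score of unit $i$ with training set $T$ is
$$\varphi_{iT}=\hat g_1^T(D_i)-\hat g_0^T(D_i)+\hat H_i\big(Y_i-\hat g^T_{W_i}(D_i)\big).$$
Given a probability vector $(\omega_{iT})_T$ for each unit, the weighted cross-fitting estimator is
$$\hat\theta_\omega=\frac1N\sum_{i,T}\omega_{iT}\varphi_{iT}.$$

**Theorem 2.2 (Minimax risk on every network).** In model (2) under Assumptions 1 and 2, for all $G$, $\epsilon$ and $\delta$,
$$R_\infty(G)\asymp N^{-1/2}+\mathcal E(G)$$
with universal constants. The upper bound is attained by $\hat\theta_\omega$, with weights supported on the $\mathcal T_i$ that depend only on $(G,\epsilon,\delta)$.

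The proof is in Appendix C. The lower bound uses identically distributed covariates and a one-dimensional weighted sum as the feature. Its outcomes have bounded second moments but are not bounded.

**Example 2.3.** Suppose $G$ consists of two equal halves with no edges between them. Training on the opposite half gives
$$\mathcal E(G)\le\epsilon(N/2)\big(\delta+\sqrt{2\operatorname{cl}(G)/N}\big)$$
by Lemma B.3. Two disjoint copies of a network from Section 3 therefore pay nothing for their degree, although a single copy can. Degrees and cliques alone do not determine the risk.

The optimal weights solve a convex program of exponential size. The following estimator is explicit. It corrects small fits by evaluating large fits on random subsamples, in the spirit of multilevel Monte Carlo (Giles, 2008).

**Algorithm 1 (Two-level cross-fitting).** Put $s=\lfloor N/(4d_{\max}+4)\rfloor$ and $J=K-\lceil\log N\rceil$.

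1. While unassigned units remain, pick a set of size $s$ that is separated from at least three quarters of them. Assign it to each of these units $i$ as its training set $P_i$.
2. For $k=1,\dots,J$, independently draw uniform subsets $I_k$ and $Q_k$ of $[N]$ of sizes $s$ and $\lfloor N/(4\Delta)\rfloor$. Put $T_k=[N]\setminus\big(B(B(I_k))\cup B(Q_k)\big)$.
3. Return
$$\hat\theta_K=\frac1N\sum_{i=1}^N\varphi_{iP_i}+\frac1{Js}\sum_{k=1}^J\sum_{i\in I_k}\big(\varphi_{iT_k}-\varphi_{iP_i}\big).$$

The treatments in $Q_k$ are hidden from the $k$th fit, so that large sets are rarely visible.

**Theorem 2.4 (Two-level estimator).** In model (2) under Assumptions 1 and 2, let $d_{\max}+1\le N/4$ and $K\ge2\lceil\log N\rceil$. Algorithm 1 is well defined and uses at most $K$ fits. With a universal constant,
$$\mathbb E|\hat\theta_K-\theta^{\mathrm{or}}|\lesssim\frac{\delta}{\sqrt N}+\epsilon(\lceil N/2\rceil)\Big(\delta+\sqrt{\frac\Delta N}\Big)+\frac{\epsilon(s)}{\sqrt{Ks}}.$$

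The proof is in Appendix D. Whenever this bound is $o(N^{-1/2})$, a central limit theorem for $\sqrt N(\theta^{\mathrm{or}}-\theta)$ carries over to $\hat\theta_K$.

## 3 Rates on Erdős–Rényi Networks

Let $G$ have independent edges of probability $d/N$. Let $\epsilon(m)=(m+1)^{-\kappa}$ for a fixed $\kappa\in(0,1/2]$. Define
$$\rho=\frac1{\sqrt N}+N^{-\kappa}\Big(\delta+\min\Big\{\sqrt{\frac dN},\ \delta\Big(\frac d{\log d}\Big)^{\kappa}\Big\}\Big),\qquad \psi_K=\Big(\frac{d^2}N\Big)^{\kappa}\min\Big\{\delta,\frac d{\sqrt{KN}}\Big\}.$$

**Theorem 3.1 (Degree and number of fits).** Consider model (2) under Assumptions 1 and 2, and let $\log N\le d\le\sqrt N/8$. With probability tending to one over $G$, the following hold for all $\delta$, with constants that depend only on $\kappa$.

(a) $R_\infty(G)\asymp\rho$.

(b) $R_K(G)\gtrsim\rho+\psi_K/\log d$ for all $K\ge1$.

(c) $R_K(G)\lesssim\rho+\psi_K$ for all $K\ge2\lceil\log N\rceil$.

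The proof is in Appendix E. To read off the thresholds, let $d=N^\alpha$ with $0<\alpha<1/2$, and let $\delta=N^{-\beta}$. With unlimited fits, the parametric rate is attainable if and only if
$$\kappa+\beta\ge\frac12\qquad\text{and}\qquad\alpha\le\max\Big\{2\kappa,\ \frac{\kappa+\beta-1/2}{\kappa}\Big\}.\tag{5}$$

For example, take $\kappa=1/8$ and $\beta=2/5$. The product of the errors is $o(N^{-1/2})$, yet every procedure misses the parametric rate once $\alpha>1/4$.

This loss comes from training on the observed network. A fit of accuracy $N^{-\kappa}$ from independent data has only the visible sets $\mathcal A_{i\emptyset}$. Since $\operatorname{cl}(G)\le5$ here, the arguments of Lemmas B.1–B.3 give error $O(N^{-1/2}+N^{-\kappa}\delta)$ for AIPW with such a fit.

At the customary rates $\kappa=\beta=1/4$, the parametric rate is attainable for every $\alpha<1/2$. It takes $O(\log N)$ fits if $\alpha\le1/6$, which corresponds to $d_{\max}=O(N^{1/3})$. For larger $\alpha$, the necessary and sufficient number of fits is $d^3/\sqrt N$, up to logarithmic factors.

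## 4 Conclusion

When only the accuracy of a learner is known, weighted cross-fitting is rate optimal on every network in model (2). On Erdős–Rényi networks, the degree conditions in (1) can be weakened polynomially for estimation at the parametric rate, and (5) marks the limit.

Our lower bounds use features that identify the neighbors' variables, and they concern learners run on unaltered records. Coarser features or stable learners may allow smaller errors. Our upper bounds do not cover spillovers on the treatment. We leave open the factor $\log d$ in Theorem 3.1 and the exact risk with fewer than $2\lceil\log N\rceil$ fits.

## References

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

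Butler, S., Hajiaghayi, M. T., Kleinberg, R. D. and Leighton, T. (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics* 22.

Cao, J. and Leung, M. P. (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21.

Emmenegger, C., Spohn, M.-L., Elmer, T. and Bühlmann, P. (2022). Treatment effect estimation with observational network data using machine learning. arXiv:2206.14591.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Gradina, I. (2026). Fold design for cross-fitting on networks and panels. arXiv:2612.01764.

Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*; arXiv:2402.14264.

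Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *The Annals of Statistics* 49.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Viviano, D. (2019). Policy targeting under network interference. arXiv:1906.10258.

Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

## Appendix A: Additional Definitions

We write $\|\cdot\|_p$ for the $L^p$ norm. Put $h_i=h(C_i)$ and $H_i=W_i/h_i-(1-W_i)/(1-h_i)$, so that $\theta^{\mathrm{or}}=N^{-1}\sum_i(\tau_i+H_i\nu_i)$.

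A pair $(i,T)$ is *usable* if $i\notin B(T)$ and $\|\hat g_w^T(D_i)-g_w(D_i)\|_2\le\epsilon_T$ for both $w$. Separated pairs are usable by (3), because $D_i$ is then independent of $(S_j)_{j\in T}$.

Given $(C,V)$, the treatments are independent. Every square-integrable function of $(C,V,W)$ therefore has an orthogonal Hoeffding expansion
$$\sum_{A\subseteq[N]}u_A(C,V)\prod_{j\in A}(W_j-h_j).$$
We call the summands its *components*. Finally, let
$$F(\omega,\mu)=\frac1N\sum_{i,T}\omega_{iT}\,\epsilon_T\Big(\delta+\sqrt{\mu(\mathcal A_{iT})}\Big).$$

## Appendix B: Supplementary Lemmata

**Lemma B.1 (Decomposition of the score).** For a usable pair,
$$\varphi_{iT}=\tau_i+\hat H_i\nu_i+r_{iT}+b_{iT},$$
where $\|r_{iT}\|_2+\|b_{iT}\|_2\lesssim\epsilon_T$ and $\|b_{iT}\|_1\lesssim\delta\epsilon_T$. The components of $r_{iT}$ vanish outside $\mathcal A_{iT}$. Moreover,
$$\Big\|\frac1N\sum_i(\hat H_i-H_i)\nu_i\Big\|_2\lesssim\frac\delta{\sqrt N},\qquad\|\theta^{\mathrm{or}}-\theta\|_2\lesssim\frac1{\sqrt N}.$$

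*Proof.* Put $e_w=\hat g_w^T(D_i)-g_w(D_i)$. Substituting (2) gives the identity with
$$r_{iT}=-(W_i-h_i)\Big(\frac{e_1}{h_i}+\frac{e_0}{1-h_i}\Big),\qquad b_{iT}=-(\hat H_i-H_i)e_{W_i}.$$
The norm bounds follow from $|H_i|,|\hat H_i|\le4$, from $|\hat H_i-H_i|\le16|\hat h_i-h_i|$, and from the Cauchy–Schwarz inequality.

Since $i\notin B(T)$, the errors $e_w$ involve only the treatments in $(B_i\cup B(T))\setminus\{i\}$. This gives the claim on the components.

The last two bounds follow from Assumptions 1 and 2, because the $\nu_i$ are independent and centered given $(C,W)$. ∎

**Lemma B.2 (Sums of remainders).** For deterministic $\omega_{iT}\ge0$ supported on usable pairs,
$$\Big\|\sum_{i,T}\omega_{iT}r_{iT}\Big\|_2\lesssim\max_\mu\sum_{i,T}\omega_{iT}\epsilon_T\sqrt{\mu(\mathcal A_{iT})}.$$
If the weights of each unit sum to one, then $\mathbb E|\hat\theta_\omega-\theta|\lesssim N^{-1/2}+\max_\mu F(\omega,\mu)$.

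*Proof.* Let $r=\sum\omega_{iT}r_{iT}$ have components $r^A$. We may assume $\|r\|_2>0$. Put $\mu(A)=\|r^A\|_2^2/\|r\|_2^2$. By orthogonality,
$$\|r\|_2^2=\sum_{i,T}\omega_{iT}\,\mathbb E\Big[r_{iT}\sum_{A\in\mathcal A_{iT}}r^A\Big]\le\|r\|_2\sum_{i,T}\omega_{iT}\|r_{iT}\|_2\sqrt{\mu(\mathcal A_{iT})}.$$
Both claims now follow from Lemma B.1. ∎

**Lemma B.3 (Counting visible sets).**

(i) Let the weights of each unit sum to one. Suppose $\sum_T\omega_{iT}\epsilon_T^2\le\bar\epsilon^2$ for all $i$, and $\sum_{i,T}\omega_{iT}\mathbf 1\{A\in\mathcal A_{iT}\}\le\ell$ for all $A$. Then $F(\omega,\mu)\le\bar\epsilon(\delta+\sqrt{\ell/N})$ for all $\mu$.

(ii) For fixed $A$ and $T$, the units $i\notin B(T)$ with $A\in\mathcal A_{iT}$ form a clique.

*Proof.* For (i), use $\sum\omega_{iT}\mu(\mathcal A_{iT})\le\ell$ and the Cauchy–Schwarz inequality. For (ii), two such units $i,j$ satisfy $j\in A\setminus B(T)\subseteq B_i$. ∎

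The lower bounds use the standard method of two priors. They involve a parameter $M$ that tends to infinity while $N$ and $G$ stay fixed.

**Lemma B.4 (Two priors).** Fix a feature map and $t\ge0$. For each $M$ and each sign, consider a prior on laws and learners. Suppose that:

- with prior probability tending to one, Assumptions 1 and 2 hold and $\pm\theta\ge t$;
- for every procedure with $K$ fits, the two prior mixtures of what it observes are within total variation distance $1/2+o(1)$.

Then $R_K(G)\ge t/4$. The case $K=\infty$ is included.

*Proof.* Conditioning the priors on the first event changes the mixtures by $o(1)$. The two Bayes risks then sum to at least
$$t\,\mathbb P_+(\hat\theta\le0)+t\,\mathbb P_-(\hat\theta>0)\ge t\,(1/2-o(1)).\qquad∎$$

In our priors, each $C_i$ is uniform on a set of $M$ values. The prior draws finitely many *tables*, which are arrays indexed by the possible values of $C_A=(C_j)_{j\in A}$ for nonempty sets $A$. All entries are independent, and the entries of one table share a law that does not depend on $M$. The propensity $h(c)$ is a fixed function of an entry with index $c$.

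**Lemma B.5 (Averaging over tables).** Let $Z$ be a fixed function of $W$ and of the entries at the observed covariates. Suppose $\mathbb E[Z^2\mid C]$ is bounded uniformly in $M$. Let $z$ be the common value of $\mathbb E[Z\mid C]$ at distinct covariates. Then $\mathbb E[Z\mid\text{tables}]\to z$ in probability.

*Proof.* Draw two data sets independently given the tables, with values $Z$ and $Z'$. Their $2N$ covariates are distinct with probability $1-o(1)$. Given distinct covariates, $Z$ and $Z'$ use disjoint entries, so they are independent with mean $z$. Hence $\mathbb EZ\to z$ and $\mathbb E[ZZ']\to z^2$. These are the first two moments of $\mathbb E[Z\mid\text{tables}]$. ∎

## Appendix C: Proof of Theorem 2.2

**Upper bound.** Restrict the weights of unit $i$ to $\mathcal T_i$. The function $F$ is continuous, linear in $\omega$ and concave in $\mu$, and both arguments range over compact convex sets. The minimax theorem (Sion, 1958) gives
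$$\min_\omega\max_\mu F=\max_\mu\min_\omega F=\mathcal E(G).$$
Now apply Lemma B.2.

**Conventions for the lower bounds.** We take $\hat h_i=1/2$ and let the $\nu_i$ be independent fair signs. The feature is
$$X_i=a_{ii}+\sum_{j\in B_i\setminus\{i\}}a_{ij}\sigma_jC_j,\tag{6}$$
where the real numbers $a_{ij}$ are linearly independent over $\mathbb Q$.

For positive rational covariates, $D_i$ determines $i$, the covariates on $B_i$, and the treatments on $B_i\setminus\{i\}$. Likewise, $(S_j)_{j\in T}$ determines all covariates and treatments on $B(T)$. At arguments that cannot occur, outcome functions and fits are set to zero and $h$ to $1/2$.

We use the following fact twice. For $a\le1/3$, the Kullback–Leibler divergence between random signs with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le3a^2$. By Pinsker's inequality, the laws of $n$ independent such signs satisfy
$$\mathrm{TV}\le\sqrt{1/6}<1/2\qquad\text{if }a\le\frac1{3\sqrt n}.\tag{7}$$

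**The term $N^{-1/2}$.** Let $C_i\in\{1/2,1\}$, $h=1/2$, $g_0=0$ and $g_1(c,x)=4c-3$. Let the learner be exact for $T\ne\emptyset$. Give the signs $4C_i-3$ the mean $\theta=\pm1/(3\sqrt N)$. Then (7) and Lemma B.4 yield $R_\infty(G)\gtrsim N^{-1/2}$.

**The term $\mathcal E(G)$.** We combine the parities of Section 2.3 with correlated perturbations of outcome and propensity, as in Robins et al. (2009) and Jin and Syrgkanis (2025).

*Step 1: the priors.* Let $\mu$ attain (4), and write $\mu_{iT}=\mu(\mathcal A_{iT})$. For $T\in\mathcal T_i$, and with $0/0=0$, put
$$t_i=\frac14\min_{T\in\mathcal T_i}\epsilon_T(\delta+\sqrt{\mu_{iT}}),\qquad\lambda_{iT}=\frac{t_i}{\delta+\sqrt{\mu_{iT}}}.$$
Then $\lambda_{iT}\le\epsilon_T/4$ and $t_i\le\epsilon_T/2$.

The two priors are indexed by $\vartheta=\pm1/2$. Let each $C_i$ be uniform on $\{1/M,2/M,\dots,1\}$, and let $q(z)=e^{-|z|}/2$. Draw a table $\zeta(c)$ from the density $\frac12[q(z+\delta/2)+q(z-\delta/2)]$. For each nonempty $A$, draw a standard Gaussian table $\gamma_A(c_A)$. Set
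$$h(c)=\frac{q(\zeta(c)+\vartheta\delta)}{q(\zeta(c)+\vartheta\delta)+q(\zeta(c)-\vartheta\delta)}.$$
The log odds are at most $\delta$ in absolute value, so $|h-1/2|\le\delta/4$. Define
$$\xi_{iT}=\lambda_{iT}\Big[\zeta(C_i)+\sum_{A\in\mathcal A_{iT}}\sqrt{\frac{\mu(A)}{\mu_{iT}}}\;\gamma_A(C_A)\,\sigma_{A\setminus\{i\}}\Big].\tag{8}$$
Given the tables, $\xi_{iT}$ is a function of $D_i$ and $(S_j)_{j\in T}$. In particular, we may define
$$g_w(D_i)=\xi_{i\emptyset}+(2w-1)\vartheta t_i.$$
Then $\tau_i=2\vartheta t_i$ is constant, and $\theta=\pm\mathcal E(G)/4$.

*Step 2: the learner.* At an argument that belongs to unit $i$, the fit $\hat g_w^T$ is defined as follows.

- If $T\in\mathcal T_i$, it returns $\xi_{i\emptyset}-\xi_{iT}$. The variables on $B_i$ are read from the argument, and those on $B(T)$ from the training data.
- Otherwise, it returns $0$ if the argument and the training data have the same covariates on $B_i\cap B(T)$. If they do not, it returns the true $g_w$.

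Note that $\hat g_w^\emptyset=0$.

In the first case, the errors at $D_i'$ and at $D_i$ have the same law. The entries $\zeta(c)$ are centered with second moment at most $9/4$. The Gaussian tables are independent of $(C,W,\zeta)$. Averaging over the prior therefore gives
$$\mathbb E\big[(\xi_{iT}+(2w-1)\vartheta t_i)^2\mid C\big]\le\frac{13}4\lambda_{iT}^2+\frac{t_i^2}4\le\frac{17}{64}\epsilon_T^2.\tag{9}$$
There are finitely many triples $(i,T,w)$. By Lemma B.5, (3) holds for all separated pairs with prior probability tending to one. The choice $T=\emptyset$ gives $\mathbb Eg_w(D_i)^2\le1$.

In the second case, the left side of (3) is at most $\mathbb Eg_w(D_i)^2/M$, which is eventually below $\epsilon(N)^2$. Thus Assumptions 1 and 2 hold with prior probability tending to one.

*Step 3: the observations.* Put
$$\tilde\zeta_i=\zeta(C_i)+\sigma_i\vartheta\delta,\qquad\tilde\gamma_A=\gamma_A(C_A)+\vartheta\sqrt{\mu(A)}\,\sigma_A.$$
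Let $\tilde\xi_{iT}$ be (8) with these variables in place of $\zeta(C_i)$ and $\gamma_A(C_A)$. Since $\sigma_A\sigma_{A\setminus\{i\}}=\sigma_i$,
$$\tilde\xi_{iT}=\xi_{iT}+\sigma_i\vartheta\lambda_{iT}(\delta+\sqrt{\mu_{iT}})=\xi_{iT}+\sigma_i\vartheta t_i.$$
The shift does not depend on $T$. Consequently,
$$Y_i=\tilde\xi_{i\emptyset}+\nu_i,\qquad\hat g_w^T(D_i)=\begin{cases}\tilde\xi_{i\emptyset}-\tilde\xi_{iT},&T\in\mathcal T_i,\\0,&T\notin\mathcal T_i.\end{cases}$$
The data and the predictions of all $2^N$ fits are therefore a function of $(C,W,\nu,\tilde\zeta,\tilde\gamma)$. This function does not involve $\vartheta$.

*Step 4: indistinguishability.* The covariates are distinct with probability $1-o(1)$, and we condition on such values. The pairs $(\sigma_i,\zeta(C_i))$ are then independent, with density $\frac12q(z+\sigma\vartheta\delta)$ at $(\sigma,z)$. Hence the law of $(W,\nu,\tilde\zeta)$ does not depend on $\vartheta$.

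Given these variables, $\tilde\gamma$ is Gaussian with identity covariance. Its two possible mean vectors have squared distance $\sum_{A\neq\emptyset}\mu(A)\le1$. The Kullback–Leibler divergence is thus at most $1/2$, and the total variation distance is at most $1/2$ by Pinsker's inequality. Lemma B.4 gives $R_\infty(G)\ge\mathcal E(G)/16$. ∎

## Appendix D: Proof of Theorem 2.4

A uniform set of size $s$ meets $B(B_i)$ with probability at most $1/4$. The sets in step 1 of Algorithm 1 therefore exist. After $l$ rounds, at most $4^{-l}N$ units remain, so step 1 uses at most $\lceil\log N\rceil$ fits.

The next lemma allows other training sets in step 2, which we need in Appendix E.

**Lemma D.1.** Let the $(I_k,T_k)$ be independent, identically distributed and independent of the data. Let $I_1$ be uniform of size $s$, let $T_1$ be separated from every unit in $I_1$, and let $\mathbb E[\epsilon_{T_1}^2\mid I_1]\le\bar\epsilon^2$. Suppose the weights $\omega_{iT}=\mathbb P(T_1=T\mid i\in I_1)$ satisfy the bound $\ell$ of Lemma B.3(i). Then
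$$\mathbb E|\hat\theta_K-\theta^{\mathrm{or}}|\lesssim\frac\delta{\sqrt N}+\bar\epsilon\Big(\delta+\sqrt{\frac\ell N}\Big)+\frac{\epsilon(s)+\bar\epsilon}{\sqrt{Js}}.$$

*Proof.* Put $u_i=r_{iP_i}+b_{iP_i}$. By Lemma B.1, up to a term of norm $O(\delta/\sqrt N)$, the difference $\hat\theta_K-\theta^{\mathrm{or}}$ equals
$$\Big[\frac1N\sum_iu_i-\frac1{Js}\sum_k\sum_{i\in I_k}u_i\Big]+\frac1{Js}\sum_k\sum_{i\in I_k}b_{iT_k}+\frac1{Js}\sum_k\sum_{i\in I_k}r_{iT_k}.$$

Given the data, the bracket is a centered sampling error with variance at most $(JsN)^{-1}\sum_iu_i^2$. Its $L^2$ norm is therefore $O(\epsilon(s)/\sqrt{Js})$. The second term has $L^1$ norm $O(\delta\bar\epsilon)$.

Given the data, the third term has mean $N^{-1}\sum\omega_{iT}r_{iT}$. Lemmas B.2 and B.3 bound the norm of this mean by $O(\bar\epsilon(\delta+\sqrt{\ell/N}))$. The expected conditional variance is at most
$$\frac1{Js^2}\,\mathbb E\Big(\sum_{i\in I_1}r_{iT_1}\Big)^2.$$
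Fix $(I_1,T_1)$. By Lemma B.3(ii), distinct nonadjacent units of $I_1$ have no common visible set, so their remainders are orthogonal. The expected number of ordered equal or adjacent pairs in $I_1$ is at most $s+s^2\Delta/N\le2s$. The last display is thus $O(\bar\epsilon^2/(Js))$. ∎

*Proof of Theorem 2.4.* We have $|T_1|\ge N/2$, so we can take $\bar\epsilon=\epsilon(\lceil N/2\rceil)\le\epsilon(s)$.

Next, $Q_1\cap B(T_1)=\emptyset$ and $|Q_1|\ge N/(8\Delta)$. If $A\in\mathcal A_{iT_1}$, then $i\in A$ and $Q_1$ misses $A\setminus B_i$. For $|A|=a$, this gives
$$\sum_{i,T}\omega_{iT}\mathbf 1\{A\in\mathcal A_{iT}\}\le a\exp\Big(-\frac{a-\Delta}{8\Delta}\Big)\le4\Delta.\tag{10}$$
Apply Lemma D.1 with $\ell=4\Delta$ and $J\ge K/2$. ∎

## Appendix E: Proof of Theorem 3.1

**Lemma E.1 (Geometry of the network).** Fix $\eta\in(0,1)$, and let $\log N\le d\le N^{1-\eta}$. With probability tending to one, the following hold.

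(i) $\Delta\le4d$ and $\operatorname{cl}(G)\le1+2/\eta$.

(ii) Every $T$ of size $m\ge4(N/d)\log d$ satisfies $|[N]\setminus B(T)|\le4(N/d)\log(eN/m)$.

(iii) If $d\le\sqrt N$, no two sets $T,I$ of size $\lceil40N\log d/d^2\rceil$ satisfy $B(T)\cap B(I)=\emptyset$.

*Proof.* (i) By the Chernoff bound, a given degree exceeds $3d$ with probability at most $e^{-(3\log3-2)d}=o(1/N)$. The expected number of cliques of size $k$ is at most $N^{k-\eta k(k-1)/2}$, which vanishes for $k>1+2/\eta$.

(ii) Put $u=\lceil4(N/d)\log(eN/m)\rceil$. Since $eN/m\le d$, we have $u\le m$. There are thus at most $(eN/m)^{2m}$ pairs of disjoint sets of sizes $m$ and $u$. Such a pair has no connecting edge with probability at most $e^{-mud/N}\le(eN/m)^{-4m}$. The total failure probability is at most $\sum_{m\ge4\log d}e^{-2m}\to0$.

(iii) Let $m$ be the stated size. For large $N$, we have $md/N\le1$ and $2m\le N/2$. Fix two disjoint sets of size $m$. Each other vertex is adjacent to both sets independently, with probability at least $(md/(2N))^2$. No common neighbor exists with probability at most
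$$\exp\big(-m^2d^2/(8N)\big)\le d^{-5m}.$$
There are at most $(eN/m)^{2m}\le d^{4m}$ pairs. ∎

From now on, we work on this event and take $N$ large. Constants may depend on $\kappa$ and $\eta$.

**Lemma E.2 (An unfavorable distribution).** Let $\mu$ include each unit independently with probability $p=\kappa d/(4N)$. Put
$$\mathcal A'_{iT}=\{A:\ i\in A\subseteq\{i\}\cup B(T)\}\subseteq\mathcal A_{iT}.$$
For all $i$ and all $T\subseteq[N]$, we have $\epsilon_T\big(\delta+\sqrt{\mu(\mathcal A'_{iT})}\big)\gtrsim\rho-N^{-1/2}$.

*Proof.* Let $m=|T|$. If $m<4(N/d)\log d$, then $\epsilon_T\delta\gtrsim N^{-\kappa}\delta(d/\log d)^\kappa$, which suffices.

Otherwise, Lemma E.1(ii) and $1-p\ge e^{-2p}$ give
$$\mu(\mathcal A'_{iT})\ge p(1-p)^{|[N]\setminus B(T)|}\ge p\Big(\frac m{eN}\Big)^{2\kappa}.$$
Hence $\epsilon_T\sqrt{\mu(\mathcal A'_{iT})}\gtrsim N^{-\kappa}\sqrt{d/N}$. Also, $\epsilon_T\delta\gtrsim N^{-\kappa}\delta$. ∎

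**Lemma E.3 (Few fits).** Let $1\le m\le N$. Let $G$ be any network in which no two sets $T,I$ of size $m$ satisfy $B(T)\cap B(I)=\emptyset$. Then
$$R_K(G)\gtrsim\epsilon(m)\min\{\delta,(Km)^{-1/2}\}.$$

*Proof.* We may assume $\delta>0$. Use the conventions and the uniform covariates of Appendix C. Put $a=\frac13\min\{\delta,(Km)^{-1/2}\}$ and $\vartheta=\pm a$. Draw a table of signs $y(c)$ with mean $\vartheta/2$, and set
$$h(c)=\frac1{2+\vartheta y(c)},\qquad g_0=0,\qquad g_1(c,x)=\epsilon(m)y(c).$$
Assumption 1 holds, $|h-1/2|\le\delta$, and $\theta\to\epsilon(m)\vartheta/2$ in prior probability.

For $|T|<m$, the learner returns zero. For $|T|\ge m$, it returns the truth at units separated from $T$. At the other units, it follows the second rule of Step 2 in Appendix C. Then (3) holds for large $M$. Each fit reveals $y(C_i)$ for fewer than $m$ units, and all its other predictions at the observed features are zero.

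Condition on distinct covariates. The pairs $(W_i,y(C_i))$ are independent, with
$$\mathbb P(W_i=1,\,y(C_i)=y)=\tfrac14,\qquad\mathbb P(W_i=0,\,y(C_i)=y)=\tfrac14(1+\vartheta y).$$
Thus the joint law of the data and the signs of the treated units does not depend on $\vartheta$. Given these, the signs of the untreated units are independent with mean $\vartheta$.

Any adaptive procedure can therefore be simulated from a list of $Km$ such signs, by taking the next one whenever a new untreated unit is revealed. Conclude with (7) and Lemma B.4, using $t=\epsilon(m)a/4$. ∎

**Lemma E.4 (Thinned training sets).** Let $T'$ contain each unit independently with probability $\pi=\kappa\eta\log d/(8d)$. For each $i$, let $(\omega_{iT})_T$ be the law of $T'\setminus U_i$. Here $U_i\supseteq B_i$ is independent of $T'$ and has at most $N/4$ elements. Then the conditions of Lemma B.3(i) hold with
$$\bar\epsilon\lesssim\Big(\frac d{N\log d}\Big)^\kappa\qquad\text{and}\qquad\bar\epsilon\sqrt\ell\lesssim1.$$
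The bound $\bar\epsilon$ also holds conditionally on $U_i$.

*Proof.* Given $U_i$, the size of the training set is binomial with $n\ge3N/4$ trials. Thus $\mathbb E[(1+|T|)^{-1}\mid U_i]\le1/(n\pi)$. Since $2\kappa\le1$, Jensen's inequality gives the bound on $\bar\epsilon$.

Fix $A$. If $A$ is visible to $(i,T'\setminus U_i)$, it is visible to $(i,T'\setminus B_i)$. The latter event is independent of $\{T'\cap B_i=\emptyset\}$, whose probability is at least $e^{-8\pi d}=d^{-\kappa\eta}$. By Lemma B.3(ii),
$$\sum_{i,T}\omega_{iT}\mathbf 1\{A\in\mathcal A_{iT}\}\le d^{\kappa\eta}\sum_i\mathbb P\big(i\notin B(T'),\,A\in\mathcal A_{iT'}\big)\le d^{\kappa\eta}\operatorname{cl}(G).$$
Hence $\ell\lesssim N^{\kappa\eta}$, whereas $\bar\epsilon\lesssim N^{-\kappa\eta}$. ∎

*Proof of Theorem 3.1.* Take $\eta=1/2$.

Theorem 2.2 and Lemma E.2 give $R_K\ge R_\infty\gtrsim\rho$. Lemmas E.1(iii) and E.3 give
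$$R_K\gtrsim\psi_K/(\log d)^{\kappa+1/2}\ge\psi_K/\log d.$$
This proves (b) and the lower bound in (a).

For (c), note that $d_{\max}+1\le16d^2\le N/4$, so $s\ge N/(128d^2)$. We compare three estimators.

1. By Theorem 2.4, Algorithm 1 has risk of order at most
$$N^{-1/2}+N^{-\kappa}\big(\delta+\sqrt{d/N}\big)+(d^2/N)^\kappa d/\sqrt{KN}.$$
2. Replace $T_k$ by $T_k'\setminus B(B(I_k))$, where the $T_k'$ are independent copies of $T'$. By Lemmas D.1 and E.4, the same bound holds with middle term $N^{-\kappa}\delta(d/\log d)^\kappa$.
3. Use only $N^{-1}\sum_i\varphi_{iP_i}$. At most $4^{1-l}N$ units are assigned in round $l$, and they share one training set. By Lemmas B.2 and B.3(ii), the sum of their $r_{iP_i}$ has norm $O(\sqrt{4^{1-l}N\operatorname{cl}(G)})$. Summing over $l$ and using Lemma B.1 gives risk $O(N^{-1/2}+(d^2/N)^\kappa\delta)$.

The smallest of these three bounds is $O(\rho+\psi_K)$, which proves (c). Letting $K\to\infty$ proves the upper bound in (a). ∎

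## Appendix F: Extension to Bounded Outcomes and Stronger Learners

The learner of Appendix C is useless near its training set, and the procedure cannot evaluate it at counterfactual features. Neither property is responsible for the rate $\rho$. Define $R_\infty^+(G)$ like $R_\infty(G)$, with three changes:

- outcomes satisfy $|Y_i|\le2$;
- the bound (3) also holds with the observed $D_i$ in place of $D_i'$, for all $i$ and $T$;
- the procedure receives the entire functions $\hat g_w^T$.

**Theorem F.1.** Fix $\eta\in(0,1)$. For the network and learning curve of Section 3, with $\log N\le d\le N^{1-\eta}$, we have $R_\infty^+(G)\asymp\rho$ with probability tending to one. The constants depend only on $\kappa$ and $\eta$.

In this setting, the threshold (5) applies to all $\alpha\in(0,1)$. The lower bound uses the feature from the simulations of Emmenegger et al., with covariates that are independent but not identically distributed.

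*Proof. Upper bound.* Every pair with $i\notin B(T)$ is now usable. Let $Q$ be a uniform set of size $\lfloor N/(4\Delta)\rfloor$, and let $(\omega_{iT})_T$ be the law of $[N]\setminus(B_i\cup B(Q))$. Then $\bar\epsilon\lesssim N^{-\kappa}$, and the argument for (10) gives $\ell\le4\Delta$. Alternatively, use the weights of Lemma E.4 with $U_i=B_i$. By Lemmas B.2 and B.3, the better choice has risk $O(\rho)$.

*Lower bound.* The proof of the term $N^{-1/2}$ in Appendix C applies unchanged.

For the remaining term, let the $C_i$ be uniform on disjoint sets $\mathcal C_i\subset(0,1)$ of size $M$, whose union is linearly independent over $\mathbb Q$. Let $X_i$ be the average of $\sigma_jC_j$ over the neighbors of $i$, or zero if there are none. The training data again determine all covariates and treatments on $B(T)$.

Repeat Step 1 of Appendix C with $\mu$ and $\mathcal A'_{iT}$ from Lemma E.2, now minimizing over all $T\subseteq[N]$ in the definition of $t_i$. Then $t_i\gtrsim\rho-N^{-1/2}$. For $c\in\mathcal C_i$, let $\xi_{iT}(c)$ be (8) with $C_i$ replaced by $c$. Set
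$$g_w(c,x)=\xi_{i\emptyset}(c)+(2w-1)\vartheta t_i,\qquad\hat g_w^T(c,x)=\xi_{i\emptyset}(c)-\xi_{iT}(c).$$
This learner is well defined because $A\setminus\{i\}\subseteq B(T)$ for $A\in\mathcal A'_{iT}$.

The calculation (9) applies both at $c=C_i$ and at an independent copy of $C_i$. So does Lemma B.5, whose proof is unaffected by one additional covariate. Both versions of (3) thus hold with prior probability tending to one.

At $c=C_i$, the fitted values equal $\tilde\xi_{i\emptyset}-\tilde\xi_{iT}$. At other arguments, they are functions of $(C,W)$ and of table entries other than the $\zeta(C_j)$ and $\gamma_A(C_A)$. Given $C$, these other entries are independent of $(W,\nu,\tilde\zeta,\tilde\gamma)$, and their law is the same under both priors. The total variation bound of Step 4 therefore covers the entire fitted functions.

Finally, truncate $g_w$ and $\hat g_w^T$ to $[-1,1]$. This does not increase their differences, and it gives $|Y_i|\le2$. The observations remain a function of the same variables, not involving $\vartheta$.

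Now $\tau_i$ depends only on $C_i$, satisfies $\vartheta\tau_i\ge0$, and has $|\tau_i|\le t_i\le1/2$. The variance condition in Assumption 1 therefore holds. Moreover, $|\tau_i|=t_i$ whenever $|\xi_{i\emptyset}|\le3/4$.

The prior second moment of $\xi_{i\emptyset}$ is at most $13/64$. By Lemma B.5, $\mathbb E[\xi_{i\emptyset}^2\mid\text{tables}]\le1/4$ for all $i$ with probability tending to one. On this event, Markov's inequality gives $\mathbb P(|\xi_{i\emptyset}|>3/4\mid\text{tables})\le4/9$, and hence $\pm\theta\ge\frac1{2N}\sum_it_i$. The argument of Lemma B.4 completes the proof. ∎
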